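# Arbitrarily many reentrant glass transitions in the ±J Viana–Bray model in a field

Claude

*Autonomous unpublished manuscript*

**Abstract.** The de Almeida–Thouless line of a diluted spin glass is determined by an integral eigenvalue equation, which reduces at large connectivity to the Sherrington–Kirkpatrick condition. We show that the shape of the phase diagram is nevertheless not inherited from this limit. We consider the Viana–Bray model with symmetric couplings ±1, mean connectivity $\kappa$ and temperature $T_0\le T\le\ln\kappa$, where $T_0$ is a large absolute constant. Near the instability the leading eigenvalue contains a term periodic in the external field. Outside a stated error margin, we prove that this eigenvalue decides whether the replica-symmetric free energy is exact. For each fixed $T\ge T_0$ and all large $\kappa$, an isotherm therefore passes at least $c(T)\sqrt{\kappa/\ln\kappa}$ times between the replica-symmetric and the glass phase. In a band whose width we determine, integer fields are glassy and half-integer fields are replica symmetric.

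## I. Introduction

A magnetic field competes with spin-glass order. In the Sherrington–Kirkpatrick (SK) model the outcome is a single curve, the de Almeida–Thouless (AT) line [1]. The replica-symmetric (RS) free energy is wrong below this line [2] and, as Lopatto recently proved, exact above it [3]. Such agreement between local stability and thermodynamics is not automatic, and it fails for some mixed $p$-spin models [4].

Less is known for the diluted model of Viana and Bray (VB) [5]. Janzen and Engel [6] block-diagonalized its replica Hessian and obtained the AT condition as an integral eigenvalue equation, in agreement with the cavity method [7]. They also observed that it turns into the SK condition at large connectivity. On random regular graphs, numerical solutions [8,9] and a large-connectivity analysis [9] give a single critical field. At zero temperature, fields commensurate with discrete couplings are known to produce lattice-valued field distributions [9,10]. Rigorous work provides the thermodynamic limit and the zero-field high-temperature phase [11], variational bounds [12,13] and, in a recent preprint, the Mézard–Parisi formula [14]. These results do not give the shape of the phase boundary in a field.

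It is natural to try to strengthen the large-connectivity statement of [6] to say that a sufficiently connected VB model has one critical field at each temperature. We show that this is false already for couplings ±1, and that there is not even a bound on the number of transitions. At every fixed temperature $T\ge T_0$ this number grows at least like $\sqrt{\kappa/\ln\kappa}$. These temperatures are low compared with the zero-field freezing temperature $T_c\simeq\sqrt\kappa$. The statement holds both for the AT criterion and for the validity of the RS formula for the true free energy. We know of no earlier prediction of this behaviour.

The mechanism is commensurability. In a strong field almost all neighbours of a spin are frozen, and each contributes almost exactly ±1 to its local field. The local field therefore retains a trace of the external field modulo one. The resulting modulation is weak, but it does not decrease with $\kappa$, whereas the smooth variation of the eigenvalue over one period tends to zero.

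Section II fixes the model and the notation. Section III determines the oscillating eigenvalue. Section IV treats the free energy on both sides of the instability and ends with the main result, Theorem 3. Section V summarizes. Two technical steps are proved in the appendices.

## II. Basic equations

We consider $N$ Ising spins with Hamiltonian

$$H=-\sum_{e=(i,j)}J_eS_iS_j-h\sum_iS_i,\qquad h>0. \tag{1}$$

The number of bonds is Poisson with mean $\kappa N/2$. Their endpoints are independent and uniform, and the $J_e$ are independent uniform signs. This ensemble differs from the one with independent $J_{ij}$ by a bounded expected number of bonds. We put $\beta=1/T$, $t=\tanh\beta$ and $p=\lim N^{-1}\mathbb E\ln Z$. The limit exists by [11].

We measure cavity fields in units of $T$. An *RS solution* is a law $P$ such that

$$x\overset{d}{=}\beta h+\sum_iJ_i\,u(x_i),\qquad u(x)=\operatorname{artanh}(t\tanh x). \tag{2}$$

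The sum runs over a Poisson($\kappa$) number of children, and $x$ and the independent $x_i$ have law $P$. The letter $J$ always denotes a uniform sign.

We often use the Mecke formula. It evaluates the mean of a sum over children, or over ordered pairs of children, by adding one or two independent children and multiplying by $\kappa$ or $\kappa^2$. The remaining children then produce an independent field of law $P$.

The representation $u'(x)=\frac12\int_{-\beta}^{\beta}\operatorname{sech}^2(x+s)\,ds$ gives, for $\beta\le1$ and each fixed $j\geq0$,

$$\begin{gathered}0<u'\le t,\qquad |(\ln u')'|\le2,\qquad 0<\beta-|u|=O(\beta e^{-2|x|}),\\ \partial_x^j\,(Tu'-\operatorname{sech}^2x)=O(\beta^2e^{-2|x|}).\end{gathered} \tag{3}$$

With $m_i=\tanh x_i$, the RS functional is

$$\mathcal B(P)=\frac\kappa2\ln\cosh\beta+\mathbb E\ln V-\frac\kappa2\,\mathbb E\ln W, \tag{4}$$

$$V=\sum_{S=\pm1}e^{\beta hS}\prod_i(1+tJ_im_iS),\qquad W=1+tJm_1m_2 .$$

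Let $p_{\rm RS}$ be its minimum over all laws of $m$ on $[-1,1]$. Then $p\le p_{\rm RS}$ [12,13].

The minimum is attained at an RS solution. To see this, let $P$ be a minimizer and $P'$ the law of the right side of (2). The derivative of $\mathcal B$ in the direction $P'-P$ is

$$-\kappa\sum_{k\ge1}\frac{t^{2k}}{2k}\big(\mathbb E_{P'}m^{2k}-\mathbb E_Pm^{2k}\big)^2 .$$

It must vanish, so $|m|$ has the same law under $P$ and $P'$. Both $\mathcal B$ and the right side of (2) depend only on this law. Hence $P'$ is a minimizing solution.

We call a point $(T,h)$ **replica symmetric** if $p=p_{\rm RS}$ and **glassy** if $p<p_{\rm RS}$.

The AT criterion of [6,7] declares $P$ unstable if $\mu>1$, where $\mu$ is the spectral radius of

$$(\mathcal L\phi)(y)=\kappa\,\mathbb E\big[u'(x+Jy)^2\,\phi(u(x+Jy))\big] \tag{5}$$

on even continuous functions on $[-\beta,\beta]$. In [6] the sign average acts on the argument of $\phi$ instead of on $y$. This exchanges the order of two operators and leaves $\mu$ unchanged.

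Our results are expressed through

$$\varrho=T\sqrt{\frac{\kappa}{2\pi}}\;e^{-h^2/2\kappa},\qquad \mu_0=\varrho\,(2\beta\coth2\beta-1),$$

$$I=\int_0^{2\beta}(1-\cos2\pi Ts)\coth s\;ds,\qquad A=\frac94\,T^3e^{-\pi^2T-\varrho I},$$

$$\mu_1=\mu_0\,(1+A\cos2\pi h). \tag{6}$$

Throughout we assume

$$T_0\le T\le\ln\kappa,\qquad \tfrac12\le\mu_0\le2, \tag{7}$$

with $T_0$ a sufficiently large absolute constant. In this range

$$\varrho=\tfrac34\mu_0T^2+O(1),\qquad h^2=\kappa\big(\ln\kappa-2\ln T+O(1)\big),\qquad I=\operatorname{Cin}(4\pi)+O(\beta^2),$$

where $\operatorname{Cin}(z)=\int_0^z(1-\cos s)\,ds/s$. To leading order, $\mu_0=1$ is the low-temperature AT line of the SK model in the variables $T/\sqrt\kappa$ and $h/\sqrt\kappa$.

Unless stated otherwise, the positive constants $c,C$ and those implied by $O(\cdot)$ are absolute. We write

$$\eta=\kappa^{-1/2}(\ln\kappa)^C,\qquad \varepsilon=A/T+\eta,$$

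allowing $C$ to increase finitely many times. All estimates hold for every RS solution, so no uniqueness assumption is needed.

## III. The AT line

### The distribution of local fields

Near the origin, the measure $\kappa P$ is almost periodic, with period $\beta$ and mean density $\varrho$. To state this, put $k_n=2\pi nT$ and $\hat f(k)=\int f(x)e^{-\mathrm ikx}dx$, and define

$$f^\circ(x)=\beta\sum_{j\in\mathbb Z}f(x+j\beta).$$

The Fourier coefficients of $f^\circ$ are $\hat f(k_n)$. For each fixed $j\ge1$,

$$f^\circ=\int f+O\big(\beta^j\|f^{(j)}\|_1\big). \tag{8}$$

In Appendix A we prove that every Lipschitz function with $|f|+|f'|\le e^{-|x|}$ satisfies

$$\kappa\,\mathbb Ef(x)=\varrho\,\mathbb Ef^\circ(x)+O(\eta). \tag{9}$$

It remains to find the law of $x$ modulo $\beta$. From (2),

$$\mathbb Ee^{\mathrm ik_nx}=e^{2\pi\mathrm inh-\psi_n},\qquad \psi_n=\kappa\,\mathbb Ef_n(x),\qquad f_n=1-\cos k_nu .$$

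Since $1/u'=\frac12[\coth(\beta-u)+\coth(\beta+u)]$, a change of variables gives $\int f_1=I$. Equations (9) and (8), with $j=3$, yield

$$\psi_1=\varrho I+O(\beta). \tag{10}$$

For $2\le n\le T^2$ we bound $f_n$ from below by its restriction $\tilde f_n$ to the set where $n(1-T|u|)\le3$. This restriction is Lipschitz, has total variation at most 24, and obeys $|\tilde f_n|+|\tilde f_n'|\le Cne^{-|x|}$. The same change of variables gives

$$\int\tilde f_n\ \ge\ \int_0^{3\beta/n}(1-\cos k_ns)\frac{ds}{s}=\operatorname{Cin}(6\pi).$$

By (9) and (8) with $j=1$, it follows that $\psi_n\ge\varrho(\operatorname{Cin}(6\pi)-C\beta)\ge\psi_1$.

We shall need the Fourier transforms of $u'^2$, $u'u''$ and $\operatorname{sech}^4$. They follow from

$$\widehat{\operatorname{sech}^2}(k)=\frac{\pi k}{\sinh(\pi k/2)},\qquad \widehat{\operatorname{sech}^4}(k)=\frac{k^2+4}{6}\,\widehat{\operatorname{sech}^2}(k),$$

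$$u'^2=u'\coth2\beta-\tfrac14\big[\operatorname{sech}^2(x+\beta)+\operatorname{sech}^2(x-\beta)\big].$$

In particular, since $\widehat{u'}(k_n)=0$ for $n\ne0$,

$$\widehat{u'^2}(0)=2\beta\coth2\beta-1,\qquad \widehat{u'^2}(k_n)=-\frac{\pi^2nT}{\sinh\pi^2nT}\quad(n\neq0).$$

All three functions satisfy $|\hat f(k_n)|\le C(nT)^3e^{-\pi^2nT}$ for $n\ge1$. We use $\psi_n\ge\psi_1$ up to $n=T^2$ and $\psi_n\ge0$ beyond. For these functions we obtain, uniformly in $y$,

$$\mathbb Ef^\circ(x+y)=\hat f(0)+2e^{-\psi_1}\operatorname{Re}\big[\hat f(k_1)e^{\mathrm i(2\pi h+k_1y)}\big]+O(Ae^{-T}). \tag{11}$$

### The leading eigenvalue

We abbreviate

$$a=A\cos2\pi h,\qquad \omega(y)=\cos k_1y,\qquad g=\frac34\int_{-1}^1(1-m^2)\cos2\pi m\;dm=-\frac3{4\pi^2}.$$

Inserting the transforms into (9)–(11), we find for $|y|\le2\beta$

$$(\mathcal L1)(y)=\mu_0\Big(1+\frac ag\,\omega(y)\Big)+O(\varepsilon), \tag{12}$$

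$$v(y):=\kappa\,\mathbb E\operatorname{sech}^4(x+Jy)=\frac43\varrho\Big(1+\frac a{g^2}\,\omega(y)+O(\varepsilon)\Big). \tag{13}$$

For $f=u'^2\omega(u)$ the cruder estimates (3), (8) and (9) suffice. They give

$$(\mathcal L\omega)(y)=\mu_0\,g+O(\beta). \tag{14}$$

Consequently the positive function $\phi=1+(a/g)\omega$ satisfies

$$\mathcal L\phi=\big(\mu_1+O(\varepsilon)\big)\phi \tag{15}$$

pointwise. Since $\mathcal L$ preserves positivity, its spectral radius lies between the minimum and the maximum of $\mathcal L\phi/\phi$. This proves our first result.

**Theorem 1.** *In the range (7), every RS solution satisfies*

$$\mu=\mu_0\,(1+A\cos2\pi h)+O(A/T+\eta).$$

## IV. The free energy

The oscillation is exponentially small in $T^2$. To see it in the phase diagram we need criteria for both phases that are accurate to the same order as Theorem 1.

### The unstable side

We follow the idea of Toninelli [2] and perturb the one-step bound. In (4), replace each $m_i$ by $m_i+\delta\zeta_i(1-m_i^2)$, where the $\zeta_i$ are independent uniform signs and $0<\delta<1/2$. Theorem 3 of Panchenko and Talagrand [13] states that, for $0<s<1$,

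$$p\le\Phi(s):=\frac\kappa2\ln\cosh\beta+\frac1s\,\mathbb E\ln\mathbb E_\zeta V^s-\frac\kappa{2s}\,\mathbb E\ln\mathbb E_\zeta W^s .$$

By multilinearity $\Phi(1)=\mathcal B(P)$. It therefore suffices to show that

$$\Phi'(1)=\mathbb E\,\mathcal D(V)-\frac\kappa2\,\mathbb E\,\mathcal D(W)$$

is positive. Here $\mathcal D(V)$ is the relative entropy, with respect to the uniform law, of the law of $\zeta$ with density $V/\mathbb E_\zeta V$.

We split each relative entropy into those of the one-variable marginals and the relative entropy with respect to the product of the marginals. The marginal terms cancel exactly. Indeed, as a function of $m_i$, $V$ is proportional to $1+tJ_im_i\tanh x^{\setminus i}$, where $x^{\setminus i}$ is the field without child $i$. By the Mecke formula this factor has the same law as $W$. It occurs with weight $\kappa$, as do the two marginals of $W$ together.

The density relative to the product of the marginals is

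$$1+\delta^2\sum_{i<j}\zeta_i\zeta_j\,\partial_{x_i}\partial_{x_j}\ln V+O(\delta^3),$$

with derivatives taken at $\delta=0$. Its relative entropy is $\frac12\delta^4\sum_{i<j}(\partial_{x_i}\partial_{x_j}\ln V)^2+O(\delta^5)$. The remainders grow at most exponentially in the number of children, so they are integrable. The same expansion holds for $W$. The derivatives are

$$\partial_{x_i}\partial_{x_j}\ln V=J_iJ_j\,u'(x_i)u'(x_j)\operatorname{sech}^2\Big(\beta h+\sum_lJ_lu(x_l)\Big),$$

$$\partial_{x_1}\partial_{x_2}\ln W=J\,u'(x_1)\operatorname{sech}^2\big(x_2+Ju(x_1)\big).$$

Define a symmetric measure $G$ by $\int f\,dG=\kappa\,\mathbb E[u'(x)^2f(Ju(x))]$. The Mecke formula gives

$$\Phi'(1)=\frac{\delta^4}{4\kappa}\Big[\iint v(y+y')\,G(dy)G(dy')-\int v\,dG\Big]+O_\kappa(\delta^5).$$

By (12) and (14), the mass of $G$ is $|G|=\mu_0(1+a/g)+O(\varepsilon)$, and $\int\omega\,dG=|G|(g+O(\beta))$. With (13), the square bracket becomes

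$$\frac43\varrho\,|G|\Big[|G|(1+a)-\Big(1+\frac ag\Big)+O(\varepsilon)\Big]=\frac43\varrho\,|G|\Big(1+\frac ag\Big)\big(\mu_1-1+O(\varepsilon)\big).$$

This is positive if $\mu_1>1+C\varepsilon$. Taking $\delta$ small and then $s$ close to 1 gives $p<\mathcal B(P)$. Applied to a minimizing solution, this yields $p<p_{\rm RS}$.

### The stable side

Now let $\mu_1<1-C\varepsilon$, with $C$ sufficiently large. We realize (2) on a Poisson($\kappa$) Galton–Watson tree. Given the signed tree up to any depth, the fields at that depth are independent with law $P$.

Given the tree and its fields, we draw spins as a Markov chain. The root has mean $\tanh x$. A child $i$ of a vertex with spin $S$ has mean $\tanh(x_i+\beta J_iS)$. Brackets denote averages over these spins.

Let $x^{(r)}$ be the conditional mean of the root field given the signed tree up to depth $r$. Let

$$\chi_\ell=\Big\langle\,\big|\langle S_{\rm root}\mid\text{spins at depth }\ell\rangle-\tanh x\big|\,\Big\rangle .$$

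Appendix B shows that $p\ge\mathcal B(P)$, and hence $p=p_{\rm RS}$, provided that

$$\lim_{r\to\infty}\mathbb E|x-x^{(r)}|=0\qquad\text{and}\qquad\lim_{\ell\to\infty}\mathbb E\chi_\ell=0. \tag{16}$$

These properties are known as endogeny and non-reconstruction.

**Endogeny.** Resampling one field at depth $r$ changes the field of its $j$th ancestor by at most $2\beta t^{j-1}$. Since $|(\ln u')'|\le2$, the root field changes by at most $C\prod u'(x_i)$, where the product runs over the $r-1$ intermediate vertices. The Efron–Stein inequality and the Mecke formula give

$$\mathbb E(x-x^{(r)})^2\le C\kappa\,\|\mathcal L^{r-1}1\|_\infty .$$

The right side tends to zero by (15).

**Non-reconstruction.** Linear stability does not in general imply this property. As in Formentin and Külske [15], we use the symmetrized relative entropy, which is additive over children.

Let $\langle\cdot\rangle_\pm$ denote the average given root spin $\pm1$. Let $L$ be half the corresponding log-likelihood ratio of the spins at depth $\ell$. Then

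$$L=\sum_iU_i,\qquad U_i=J_i\,[u(x_i+L_i)-u(x_i)],$$

where $L_i$ is the same quantity for child $i$ at depth $\ell-1$. Given the root spin, the $U_i$ are independent. They satisfy $|U_i|\le2\beta$ and $\pm\langle U_i\rangle_\pm\ge0$.

Put $w(y)=\langle\mathbf 1_{L>y}\rangle_+-\langle\mathbf 1_{L>y}\rangle_-$, and define $w_i$ in the same way from $U_i$. Because $2L$ is a log-likelihood ratio, $0\le w\le1$. Moreover $\int f'w=\langle f(L)\rangle_+-\langle f(L)\rangle_-$ for smooth $f$. The same statements hold for $w_i$. In particular

$$D:=\int w=\sum_iD_i,\qquad D_i:=\int w_i .$$

The symmetrized relative entropy equals $2D$. Thus $d_\ell:=\mathbb ED$ is nonincreasing in $\ell$, and Pinsker's inequality gives $\chi_\ell\le\sqrt D$. We must show that $d_\ell\to0$.

Changing the root spin from $-$ to $+$ changes the probability of $S_i=+$ by $J_iu'(x_i)$. Therefore

$$D_i=u'(x_i)\int u'(x_i+y)\,w^{(i)}(y)\,dy\ \le\ 2\beta u'(x_i), \tag{17}$$

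where $w^{(i)}$ is the function $w$ of the subtree rooted at $i$, at depth $\ell-1$. By (9), $d_\ell\le C$.

We need three facts about the moments of $w$. Expanding $L^2$ gives

$$\int yw=\sum_i\int yw_i+\sum_{i\ne j}R_{ij},\qquad |R_{ij}|\le D_iD_j, \tag{18}$$

where $R_{ij}$ depends only on branches $i$ and $j$. In the expansion of $\pm\langle L^3\rangle_\pm$ all mixed terms are nonnegative. Together with $0\le w\le1$, this gives

$$\int y^2w\ge\sum_i\int y^2w_i,\qquad \int y^2w\ge\frac{D^3}{12}. \tag{19}$$

Finally,

$$1+2\int e^{\pm2y}w=\langle e^{\pm2L}\rangle_\pm=\prod_i\Big(1+2\int e^{\pm2y}w_i\Big).$$

The mean of this Poisson product is at most $e^{Cd_\ell}$, so

$$\mathbb E\int e^{2|y|}w\le Cd_\ell. \tag{20}$$

We now weight the children with the function $\phi$ of (15), and set $\tilde d_\ell=\mathbb E\sum_iD_i\phi(u(x_i))$. This quantity lies within a factor two of $d_\ell$. Put

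$$f(x,y)=\phi(u(x))\,u'(x)\,u'(x+y),\qquad F=\varrho f^\circ,$$

where the periodization acts on $x$. Equation (17) and a weighted version of (9), also proved in Appendix A, give for $\ell\ge2$

$$\tilde d_{\ell+1}=\kappa\,\mathbb E\int f(x,y)w(y)\,dy=\mathbb E\int F(x,y)w(y)\,dy+O(\eta\,d_{\ell-1}). \tag{21}$$

We claim that, for all $x$ and $y$,

$$F(x,y)\le F(x,0)+y\,\partial_yF(x,0)-cT^{-6}y^2+Ce^{2|y|-T^3}. \tag{22}$$

By (3) and (8), $F$ and its first two $y$-derivatives agree up to $O(\beta)$ with those of

$$\varrho\beta^2\int\operatorname{sech}^2s\,\operatorname{sech}^2(s+y)\,ds .$$

The prefactor $\varrho\beta^2$ is of order one. The integral has a strict, nondegenerate global maximum at $y=0$ and vanishes at infinity. Also $\partial_yf(x,0)$ is odd in $x$, so (8) with $j=4$ gives $\partial_yF(x,0)=O(\beta^4)$. For $|y|\le T^3$ it follows that

$$F(x,y)-F(x,0)-y\,\partial_yF(x,0)\le-c\min(y^2,1).$$

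For larger $|y|$ the last term of (22) dominates. This proves the claim.

We insert (22) into (21) and write $q=\mathbb E\int y^2w$. By (17), $D_i$ does not depend on $J_i$. The Mecke formula, (9) and (15) therefore give

$$\mathbb E[F(x,0)D]=\big(\mu_1+O(\varepsilon)\big)\tilde d_\ell .$$

For the linear term, (11) applied to $u'u''$, together with $\phi=1+O(A)$, shows that $\sup_s|\mathbb E\,\partial_yF(x+s,0)|\le CTA$. Each term of (18) involves at most two branches, so the Mecke formula lets us average over the others first. Using (19) and the Cauchy–Schwarz and Jensen inequalities,

$$\Big|\mathbb E\Big[\partial_yF(x,0)\int yw\Big]\Big|\le CTA\Big(\mathbb E\sum_i\int|y|w_i+d_\ell^2\Big)\le CTA\sqrt{d_\ell\,q}.$$

The quadratic term absorbs this contribution, since

$$CTA\sqrt{d_\ell\,q}-cT^{-6}q\le CT^8A^2d_\ell .$$

By (20), the last term of (22) contributes at most $Ce^{-T^3}d_\ell$. Both $T^8A^2$ and $e^{-T^3}$ are $O(A/T)$. We arrive at

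$$\tilde d_{\ell+1}\le\big(\mu_1+O(\varepsilon)\big)\tilde d_\ell+O(\eta)\,\tilde d_{\ell-1}.$$

The two coefficients sum to less than one, so $d_\ell\to0$. This establishes (16). Together with the unstable side we have proved the following.

**Theorem 2.** *In the range (7), the model is glassy if $\mu_1>1+C\varepsilon$ and replica symmetric if $\mu_1<1-C\varepsilon$.*

### Reentrance

At a given temperature let $h_*\simeq\sqrt{\kappa\ln\kappa}$ be the field at which $\mu_0=1$, and let $A_*$ be the value of $A$ there. This value is independent of $\kappa$, and

$$A_*=\exp\big(-\gamma T^2-\pi^2T+3\ln T+O(1)\big),\qquad \gamma=\tfrac34\operatorname{Cin}(4\pi)\approx2.336 .$$

Put $\Lambda=A_*\kappa/h_*$. In the range (7),

$$\ln\mu_0=-A_*\,\frac{h-h_*}{\Lambda}\,\big(1+O(1/\ln\kappa)\big),\qquad \ln\frac A{A_*}=O\big(T^2|\mu_0-1|\big).$$

If $|\mu_0-1|>T^{-3}$, then $A$ and $\varepsilon$ are negligible in comparison, and the sign of $\mu_0-1$ decides the phase. Otherwise $A=A_*(1+O(\beta))$ and

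$$\frac{\mu_1-1}{A_*}=\cos2\pi h-\frac{h-h_*}{\Lambda}\,\big(1+O(\beta)\big)+O(\beta). \tag{23}$$

Suppose that $T\le(1-\delta)\sqrt{\ln\kappa/(2\gamma)}$. Then $A_*\ge\kappa^{-(1-\delta)^2/2-o(1)}$, so that $\eta\le A_*/T$ for large $\kappa$. The error margin of Theorems 1 and 2 is then $O(\beta)$ on the scale of (23). This gives the main result.

**Theorem 3.** *There are absolute constants $T_0$ and $C$ with the following property. Let $0<\delta<1$, let $\kappa$ be sufficiently large depending on $\delta$, and let*

$$T_0\le T\le(1-\delta)\sqrt{\frac{\ln\kappa}{2\gamma}} .$$

*(a) In the band $|h-h_*|\le(1-C/T)\Lambda$, every field $h\in\mathbb Z$ is glassy and every field $h\in\mathbb Z+\frac12$ is replica symmetric.*

*(b) Among the fields satisfying (7), all those below $h_*-(1+C/T)\Lambda$ are glassy and all those above $h_*+(1+C/T)\Lambda$ are replica symmetric.*

*At the glassy points listed, every RS solution has $\mu>1$. At the replica-symmetric points listed, every RS solution has $\mu<1$.*

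The isotherm thus changes phase at least $4(1-C/T)\Lambda-2$ times. After enlarging $T_0$ if necessary, this number is at least

$$3A_*\sqrt{\frac{\kappa}{\ln\kappa}}$$

for every fixed $T\ge T_0$ and all large $\kappa$.

For $T^2=\tau\ln\kappa$ with $0<\tau<1/(2\gamma)$, the band has width $\kappa^{1/2-\gamma\tau+o(1)}$. The value $1/(2\gamma)$ is the exact threshold for a polynomially wide band. Indeed, keeping $\eta$ in the argument shows that, throughout (7), all changes of phase lie within $2\Lambda+(\ln\kappa)^C$ of $h_*$.

## V. Summary

The AT condition of the VB model cannot in general be solved for a single critical field. For couplings ±1, fixed $T\geq T_0$ and large connectivity, raising the field by half a coupling constant alternately melts and restores the glass. The number of alternations is unbounded, and they occur in the true free energy as well as in the stability criterion.

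This is compatible with the SK limit taken in [6]. There $T/\sqrt\kappa$ is held fixed, and the amplitude $A_*$ would be exponentially small in $\kappa$. An expansion in powers of $1/\kappa$ at that scale cannot detect it.

We have not computed $T_0$, and the connectivities covered by the proof are very large. We also give no upper bound on the number of transitions inside the band. Since $A_*$ grows rapidly on cooling, the effect may be numerically accessible at temperatures of order one. Our estimates do not cover that regime.

## Appendix A: Periodicity of the field distribution

We first prove (9). Call a child *soft* if $|x_i|\le R:=2\ln\kappa$ and *frozen* otherwise. The two kinds form independent Poisson collections. Let $n_0=\kappa P([-R,R])$ be the mean number of soft children. We decompose

$$x=\beta h+\beta X+Y+\vartheta .$$

Here $Y$ is the contribution of the soft children and $X=\sum_{\rm frozen}J_i\operatorname{sgn}x_i$. The remainder $\vartheta$ depends only on the frozen children, and (3) gives $\mathbb E|\vartheta|\le C\kappa^{-3}$.

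Since $|u|\le\beta$, we have $\mathbb Ee^{-\lambda(Tx-h)}\le e^{\kappa(\cosh\lambda-1)}$. The choice $\lambda=h/\kappa$ gives the preliminary bound

$$n_0\le C\kappa e^{-h^2/2\kappa}\le CT\sqrt\kappa .$$

The variable $X$ is the difference of two independent Poisson variables of mean $\sigma/2$, where $\sigma=\kappa-n_0$. Its distribution is given by a modified Bessel function. The uniform (Debye) asymptotics of that function give

$$\mathbb P(X=z)=\frac{e^{-z^2/2\sigma}}{\sqrt{2\pi\sigma}}\,\big(1+O(\eta)\big)\qquad\text{for }|z|\le2\sqrt{\kappa\ln\kappa}.$$

Consequently

$$\kappa\,\mathbb P(X=z)=\beta\varrho+O\big(\eta\,(1+|z+h|)\big)\qquad\text{for }|z+h|\le\kappa^{1/3}. \tag{A1}$$

This improves the bound on $n_0$. The exponential estimate with $\lambda=\kappa^{-0.26}$ gives $\mathbb P(T|Y|>\kappa^{0.3})\le Ce^{-\kappa^{0.04}}$. Also $\mathbb P(|\vartheta|>1)\le C\kappa^{-3}$. Outside these two events, and given $Y$, the condition $|x|\le R$ confines $X$ to $O(RT)$ values covered by (A1). Hence

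$$n_0\le C\varrho R\le(\ln\kappa)^C.$$

With $(1+|z+h|)^5$ in the error term, (A1) holds for all integers $z$, because outside the original range the new error exceeds $\kappa$. Summing against $f$, we get

$$\kappa\,\mathbb E_Xf(\beta h+\beta X+Y)=\varrho f^\circ(\beta h+Y)+O\big(\eta\,(1+|Y|)^5\big). \tag{A2}$$

Now $|Y|$ is at most the number $N_s$ of soft children, whose fifth moment is at most $(\ln\kappa)^C$. The function $f^\circ$ is unchanged by the shift $\beta X$. Restoring $\vartheta$ on both sides costs $O(\kappa^{-2})$. This proves (9).

For (21) we need errors proportional to $d_{\ell-1}$. Let $D^{\rm fr}=\sum_{\rm frozen}D_i$. By (3) and (17),

$$\mathbb ED^{\rm fr}\le C\kappa^{-3}d_{\ell-1}.$$

We have $|\langle U_i\rangle_\pm|\le D_i$. For small $\beta$ we also have

$$D_i=\langle U_i(1-e^{-2U_i})\rangle_+=\langle U_i(e^{2U_i}-1)\rangle_-\ge\langle U_i^2\rangle_\pm .$$

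Given the root spin, the frozen part of $L$ is thus independent of the soft part, and its absolute mean and its variance are at most $D^{\rm fr}$.

The primitives in $y$ of $f$ and $F$ have bounded first and second derivatives. By Taylor's formula, deleting the frozen part of $L$ therefore changes the two integrals in (21), including their prefactors, by $O(\kappa^{-2}d_{\ell-1})$ in expectation. After this deletion $w$ depends only on the soft branches. Removing $\vartheta$ from $x$ then costs $O(\kappa^{-2}d_\ell)$, by independence.

Finally we apply (A2) for each $y$, conditionally on the soft branches. By the Mecke formula the error is at most

$$C\eta\;\mathbb E\Big[(1+N_s)^5\sum_{\rm soft}D_i\Big]\le C\eta\,d_\ell\,\mathbb E(2+N_s)^5 .$$

The last factor can be absorbed into $\eta$. Since $d_\ell\le d_{\ell-1}$, this proves (21).

## Appendix B: From the tree to the random graph

We show that, for $T\ge T_0$, the two properties (16) imply $p\ge\mathcal B(P)$. The argument combines conditioning on local neighbourhoods, as in Bordenave and Caputo [16], with planting [17] and a local analysis of the planted posterior in the manner of Mossel, Neeman and Sly [18].

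Here $\kappa,T,h$ are fixed, and $C$ may depend on them. The limit $N\to\infty$ is taken first. Terms $O(\cdot)$ and $o(\cdot)$ may also depend on the auxiliary parameters $r,\ell,\delta$.

**Colours.** Each bond consists of two half-edges, a tail and a head. The *type* of a half-edge $b$ at vertex $i$ is the signed tree of non-backtracking walks of length at most $r$ that start at $i$ and do not begin with $b$. Let $x_b$ be the value of $x^{(r)}$ on this tree, and put $m_b=\tanh x_b$. The *colour* of a bond, and of its two half-edges, consists of its sign, the type of its tail and the type of its head.

Any re-pairing of tails with heads of the same colour preserves all types. This follows by induction on the depth, since each half-edge keeps the type of its partner. Hence, given the coloured half-edges at all vertices, the pairings are independent and uniform within each colour.

**Factorization.** Let $V_i$ be the quantity $V$ of (4), formed with the values $m_b$ of the partners of the half-edges at $i$. Let $\nu_i(S)$ be its normalized summand. Denote the mean of $\nu_i$ by $M_i$, and put $\xi_i=S_i-M_i$. For a bond $e$ with tail $b$ at $i$ and head $b'$ at $j$, put $W_e=1+tJ_em_bm_{b'}$. Then, identically,

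$$e^{-\beta H}=\prod_e\frac{\cosh\beta}{W_e}\ \prod_iV_i\,\nu_i(S_i)\ \prod_e\frac{(1+tJ_eS_iS_j)\,W_e}{(1+tJ_em_{b'}S_i)(1+tJ_em_bS_j)} .$$

Each factor in the last product is the ratio of a two-spin law to the product of its marginals. It therefore equals

$$1+\lambda_e(S_i-M_b)(S_j-M_{b'}),\qquad M_b=\tanh\big(x_b+J_eu(x_{b'})\big),$$

with $M_{b'}$ defined symmetrically. The coefficient $\lambda_e$ depends only on the colour and is bounded by an absolute constant times $\beta$.

We replace this factor by $\Psi_e=1+\lambda_e\xi_i\xi_j$. Both lie in $[\frac12,\frac32]$. By endogeny and local convergence to the Galton–Watson tree, the $x_b$ satisfy the recursion (2) up to an error whose average vanishes as $r\to\infty$. Hence the average of $|M_i-M_b|$ vanishes too, and

$$\frac1N\mathbb E\ln Z=\mathcal B(P)+\frac1N\mathbb E\ln\hat Z+\epsilon_{N,r},\qquad \hat Z=\sum_S\prod_i\nu_i\prod_e\Psi_e, \tag{B1}$$

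where $\lim_r\limsup_N|\epsilon_{N,r}|=0$.

**Planting.** Fix $\delta>0$. Choose finitely many colours that together carry a limiting fraction at least $1-\delta$ of the bonds. We condition on the coloured half-edges. With probability tending to one, each chosen colour occurs on order $N$ bonds and $\sum_i\deg(i)^3=O(N)$.

Colour by colour, we form a fraction $1-\delta$ of the pairs, one at a time. Let $\hat Z'$ contain only their factors. Then $\mathbb E|\ln\hat Z-\ln\hat Z'|\le C\delta N+o(N)$.

Under the true law $Q_0$, each step picks a uniform free tail and a uniform free head of the current colour. Under the planted law $Q$, we first draw $S$ from $\prod\nu_i$ and then reweight each step by $\Psi_e(S)/z$. The normalization is

$$z=1+\lambda_e\bar\xi\bar\xi',$$

where $\bar\xi$ and $\bar\xi'$ are the averages of $\xi$ over the free tails and the free heads of that colour.

Call the process *balanced* if $|\bar\xi|,|\bar\xi'|\le N^{-1/4}$ at every step. The corresponding sums $\Sigma,\Sigma'$ initially have mean zero and variance $O(N)$. Their increments are bounded and have conditional means $O((|\Sigma|+|\Sigma'|)/N)$. Doob's and Gronwall's inequalities show that they remain $O(\sqrt N)$ in probability. Thus the process is balanced with probability tending to one.

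By construction $\mathbb E_Q[\prod z/\hat Z']=1$, where the product runs over all steps. Jensen's inequality gives

$$\mathbb E_Q\ln\hat Z'\ge\mathbb E_Q\sum\ln z=o(N). \tag{B2}$$

Let $\mathcal F_k$ record the first $k$ pairs. Two choices of the next pair give values of $\mathbb E_{Q_0}[\ln\hat Z'\mid\mathcal F_{k+1}]$ that differ by at most an absolute constant. This is seen by exchanging the two tails and the two heads in every continuation. Summing the increments of this $Q_0$-martingale under $Q$, we obtain

$$\mathbb E_Q\ln\hat Z'-\mathbb E_{Q_0}\ln\hat Z'\le C\sum_k\mathbb E_Q\big|\mathbb E_Q[\xi_i\xi_j\mid\mathcal F_k]\big|+o(N). \tag{B3}$$

In the $k$th term, $i$ and $j$ are the vertices of a uniform free tail and a uniform free head of the current colour. They are averaged outside the absolute value.

**The local posterior.** Fix $\ell$, and let $\mathcal N$ be the ball of radius $\ell$ around $i$ in the graph of the first $k$ pairs. Whatever the past, a given pair is formed at a given step with probability $O(N^{-2})$. Counting paths then shows that the number of half-edges at vertices of $\mathcal N$ is tight. It also shows that, with probability tending to one, $\mathcal N$ is a tree and does not contain $j$. These statements, and the estimates below, are uniform in $k$.

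On such a tree, $\pi_{\mathcal N}=\prod\nu\prod\Psi$ is a probability law, because every $\Psi_e$ averages to one in either spin.

We condition additionally on all spins except those at distance less than $\ell$ from $i$. The remaining spins have law proportional to $\prod\nu\prod\Psi/\prod z$. On the balanced event, changing them alters each $z$ by $O(N^{-5/4})$, and hence alters $\prod z$ by a factor $1+o(1)$. Their conditional law is therefore, up to $o(1)$, that of $\pi_{\mathcal N}$ given its spins at depth $\ell$.

We also need the joint law of $\mathcal N$ and its spins. Specify the initial tail, a tree $\mathcal N$ with a bounded number of half-edges, the steps at which its bonds are formed, and its spins. While the process is balanced, the ratio of the $Q$- to the $Q_0$-probability of a step is as follows.

- If the step forms a prescribed bond $e$, the ratio is $(1+o(1))\Psi_e$.
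- Otherwise the step has to avoid a bounded set of half-edges, and the ratio is $1+o(1/N)$. Indeed, each of the $n$ free tails or heads is chosen with probability $(1+o(1))/n$.

The $Q$-probability of the specification and of balance is thus at most $1+o(1)$ times the $Q_0$-probability of its graph part, multiplied by the weight $\pi_{\mathcal N}$ of its spins.

Let $\chi(\mathcal N)$ be the mean under $\pi_{\mathcal N}$ of the absolute conditional expectation of $\xi_i$ given the spins at depth $\ell$. Set $\chi=2$ for balls that are not trees. We have shown that the $k$th term of (B3) is at most $2\,\mathbb E_{Q_0}\chi(\mathcal N)+o(1)$.

Completing the pairing can only increase $\chi$. If the enlarged ball is a tree, the old spins keep their law and more spins are observed. Under $Q_0$ we may take $i$ to be the tail vertex of the next bond. The sum in (B3) is therefore at most

$$2\,\mathbb E_{Q_0}\sum_i\deg(i)\,\chi(\mathcal N_i)+o(N),$$

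where $\mathcal N_i$ is the ball around $i$ in the full graph.

Finally we average over the colours, and let first $N$ and then $r$ tend to infinity. By endogeny, $\pi_{\mathcal N_i}$ converges to the Markov chain of Section IV. Equations (B1)–(B3) give

$$p\ge\mathcal B(P)-C\delta-C\,\mathbb E\big[\deg(\mathrm{root})\,\chi_\ell\big].$$

By non-reconstruction and the Cauchy–Schwarz inequality, the last term vanishes as $\ell\to\infty$. Letting $\delta\to0$ completes the proof.
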